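# Lazy Tableau Interior Point Methods: Path Following at Nearly the Cost of One Pivot per Breakpoint

Claude

*Autonomous unpublished manuscript*

## Abstract

The straight line complexity of a linear program is the least number of line segments needed to traverse a neighborhood of its central path. Dadush, Ma, Natura and Végh traverse each wide-neighborhood segment in randomized matrix multiplication time, or in deterministic cubic time. This price is paid however few variables change their behavior between segments. We show that each such change can instead be paid for at roughly the rate of a simplex pivot.

Our first main result is a deterministic interior point method in the real RAM model. Given a starting point in the $\ell_2$-neighborhood of the central path, it finds an exact optimal solution in $\tilde O(US)$ operations. Here $S$ is the total number of linear pieces needed to approximate the $n$ coordinates of the central path within polynomial factors, and $U=\min\{n+\mathrm{nnz}(A)+m^2,\ n^{1.529}\}$ is the cost of a simplex pivot on the $m\times n$ constraint matrix $A$. The time per piece is therefore subquadratic. In particular, the deterministic time per segment of a polynomially wide neighborhood falls from $O(n^3)$ to $\tilde O(n^{2.529})$. The method uses neither trust region problems nor singular value decompositions.

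Our second main result concerns $\ell_2$-neighborhoods whose radius is below an absolute constant. We show that their straight line complexity equals one plus an explicit integral of the Sonnevend curvature, up to absolute constant factors. This answers a question of Dadush, Ma, Natura and Végh.

## 1 Introduction

We consider the pair of linear programs

$$\min\{\langle c,x\rangle : Ax=b,\ x\ge 0\},\qquad \max\{\langle b,y\rangle : A^\top y+s=c,\ s\ge 0\},\tag{LP}$$

where $A\in\mathbb R^{m\times n}$ has rank $m$. Let $\mathcal P$ and $\mathcal D$ be the sets of feasible $x$ and $s$, and let $v^\star$ be the optimum value. We assume throughout that both sets contain strictly positive points. Products and quotients of vectors are taken coordinatewise.

The normalized gap of $z=(x,s)$ is $\bar\mu(z)=\langle x,s\rangle/n$. The *central path* consists of the feasible pairs with $x(\mu)s(\mu)=\mu\mathbf 1$ for $\mu>0$. Path-following interior point methods (IPMs) typically stay in one of the neighborhoods

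$$\mathcal N^2(\beta)=\{z\in\mathcal P\times\mathcal D:\|xs/\bar\mu(z)-\mathbf 1\|\le\beta\},\qquad \mathcal N^{-\infty}(\vartheta)=\{z\in\mathcal P\times\mathcal D: xs\ge(1-\vartheta)\bar\mu(z)\mathbf 1\}.$$

**Straight line complexity.** Consider piecewise linear curves in the closure of a neighborhood $\mathcal N$, parametrized by the normalized gap on $[\mu_1,\mu_0]$. Let $\mathrm{SLC}(\mathcal N,\mu_1,\mu_0)$ be the least number of segments of such a curve. This is a lower bound for path following in $\mathcal N$, and it can be exponential [1]. Allamigeon, Dadush, Loho, Natura and Végh [2] refined it by looking at one coordinate at a time.

**Definition 1.1** ([2]). The $i$-th coordinate of the *max central path* is
$$f_i(\mu)=\max\{x_i: x\in\mathcal P,\ \langle c,x\rangle\le v^\star+n\mu\}.$$
For $\eta\in(0,1]$, take the least number of pieces of a continuous piecewise linear function lying between $\eta f_i$ and $f_i$ on $[\mu_1,\mu_0]$. Let $S_\eta(\mu_1,\mu_0)\ge n$ be the sum of these numbers over $i\in[n]$.

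The function $f_i$ is within a factor $2n$ of $x_i(\mu)$. Informally, $S_\eta$ counts the *breakpoints* of the individual coordinates. Upper bounds for structured programs are naturally proved in this form; see [6, 7].

**The cost of a breakpoint.** For this discussion, let $\eta$ and $1-\vartheta$ be inverse polynomials in $n$. The IPM of [2] takes $\tilde O(\sqrt n\,S_\eta)$ iterations, each of which solves linear systems. Dadush, Ma, Natura and Végh [8] traverse a segment of $\mathcal N^{-\infty}(\vartheta)$ in randomized current matrix multiplication time, or in deterministic time $O(n^3)$. The number of segments can be of the order of $S_\eta$, so this is also their cost per breakpoint.

The simplex method pays far less. The pieces of $f_i$ correspond to the pivots of a shadow vertex path [2, Lemma 1.5], and a pivot takes $O(U)$ operations, where
$$U:=\min\{\,n+\mathrm{nnz}(A)+m^2,\ n^{1.529}\,\}.$$
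The first term comes from the revised simplex method, and the second is due to van den Brand [4]. IPMs are thus known to be comparable to simplex only up to polynomial factors. We remove these factors.

### 1.1 Our contributions

Our algorithm, the *Lazy Tableau IPM* (LT-IPM), is described in Section 3.1. We count operations $+,-,\times,/$ and comparisons on real numbers, and $\tilde O$ hides powers of $\log n$.

**Theorem 1.2** (Path following at pivot cost). *Let $z^0\in\mathcal N^2(1/4)$ with $\bar\mu(z^0)=\mu_0$ be given, and let $0\le\mu_1<\mu_0$. The deterministic algorithm LT-IPM finds $z\in\mathcal P\times\mathcal D$ with $\bar\mu(z)\le\mu_1$ using*
$$\tilde O\Big(U\cdot\min_{\eta\in(0,1]}\ \log(n/\eta)\,S_\eta(\mu_1,\mu_0)\Big)$$
*operations. For $\mu_1=0$ the output is an exact optimal pair.*

The cost per breakpoint is below that of a matrix multiplication, whatever the value of its exponent $\omega$. It is even below that of multiplying a dense $n\times n$ matrix by a vector.

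**Corollary 1.3.** *Under the assumptions of Theorem 1.2, the running time of LT-IPM is bounded by each of the following.*

*(i) $\tilde O(U)$ times the total length of the $n$ shadow vertex paths that define $f_1,\dots,f_n$.*

*(ii) $\tilde O\big(nU\log\frac n{1-\vartheta}\big)\cdot\mathrm{SLC}(\mathcal N^{-\infty}(\vartheta),\mu_1,\mu_0)$, for every $\vartheta\in(0,1)$.*

Part (i) turns the comparison with simplex in [2] into a statement about running time, with only a polylogarithmic loss. As in [2], it refers to $n$ shadow paths and not to a single one. Part (ii) improves the deterministic bound of [8] to $\tilde O(n^{2.529})$ per segment when $1-\vartheta\ge1/\mathrm{poly}(n)$. The randomized bound of [8] remains better on dense instances where $S_\eta$ exceeds the number of segments by a factor larger than about $n^{\omega-1.529}$.

Our second result concerns the $\ell_2$-neighborhood, where the trust region IPM is optimal up to a constant factor [8, Theorem 1.4]. It is asked in [8, Section 1.6] whether the straight line complexity can be characterized by a curvature integral. Let
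$$\Upsilon(\mu):=\Big\|\mu\,\frac{dx(\mu)}{d\mu}\,\frac{ds(\mu)}{d\mu}\Big\|,$$
so that $\sqrt\Upsilon$ is the Sonnevend curvature [14, 18].

**Theorem 1.4** (Curvature formula). *There is an absolute constant $\beta_0>0$ such that for all $\beta\in(0,\beta_0]$ and $0\le\mu_1<\mu_0$,*
$$\mathrm{SLC}(\mathcal N^2(\beta),\mu_1,\mu_0)=\Theta\left(1+\int_{\mu_1}^{\mu_0}\min\left\{\Big(\frac{\Upsilon(\mu)}\beta\Big)^{1/2},\ \Big(\frac{\Upsilon(\mu)}\beta\Big)^{2}\right\}\frac{d\mu}\mu\right).$$
*The implied constants are absolute.*

The first term of the minimum is the classical integrand. The second governs the nearly straight parts of the path. Comparing integrands shows that the unspecified exponent in [8, Theorem 1.7] can be taken to be $2$ for small radii.

**Corollary 1.5.** *For $0<\beta\le\bar\beta\le\beta_0$, we have $\mathrm{SLC}(\mathcal N^2(\beta),\mu_1,\mu_0)=O\big((\bar\beta/\beta)^2\big)\cdot\mathrm{SLC}(\mathcal N^2(\bar\beta),\mu_1,\mu_0)$.*

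### 1.2 Our techniques

Between breakpoints the central path is *polarized* [2]. This means that for some partition $(B,N)$ of $[n]$, the variables $x_B$ and $s_N$ are constant up to polynomial factors, while the others scale with $\mu$. We apply this scaling implicitly, and touch a coordinate only when it departs from the prediction. There are two obstacles.

**Every coordinate responds to every breakpoint.** We linearize the central path equations at an *anchor*. A coordinate of the anchor is moved only when the iterate has drifted from it by a relative amount $\varepsilon$. Such a move disturbs all other coordinates and may start a cascade.

We show that the sum of the logarithms of $x_B$ and $s_N$ is a potential that pays for squared movement on every time scale. Its total decrease is $O(\log n)$ per breakpoint. An anchor moves only after a squared movement of order $\varepsilon^2$, and the move contributes an error of only $O(\varepsilon^3)$. For $\varepsilon=1/\mathrm{polylog}(n)$, cascades therefore die out, and there are $\tilde O(S_\eta)$ moves in total.

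**Scaling $N$ is not a low-rank update.** We keep a simplex basis whose scaled tableau is polynomially bounded. Scaling $N$ makes one block of this tableau grow and another shrink, and leaves the rest unchanged.

If both blocks are tiny, a ratio test on the growing block gives the length of a long step. This replaces the trust region problem. Otherwise we halve $\mu$, using low-rank approximations of the two blocks. The ranks of these approximations sum to $\tilde O(S_\eta)$. All the linear algebra then reduces to $\tilde O(S_\eta)$ entry updates of a dynamic matrix inverse.

On the exact central path, the potential argument becomes an identity. This identity gives the second term in Theorem 1.4.

### 1.3 Further related work

Lazy updates of the scaling go back to Karmarkar [10]. Dyadic counting of such updates is standard for robust IPMs [3, 5, 13], where it is applied to a number of short steps fixed in advance. Our anchored Newton point is the one used in Permenter's log-domain method [15].

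The orthogonality relation behind our potential also underlies near-monotonicity [19]. A power series form of it for central points appears in [8, Lemma 6.9]. Amortization by singular values across changes of the partition was introduced in [2, Section 8] for lifting maps. Bases of locally maximal volume are due to Knuth [11], and Schork and Gondzio [17] use them to precondition IPMs. Our data structure follows Sankowski [16] and van den Brand [4].

Jiang, Kyng and Zöcklein [9] recently gave a long-step IPM that spends one matrix inversion and $\tilde O(n^2)$ further expected time on each constant-factor reduction of the gap. The preprint [22] gives a strongly polynomial algorithm for general linear programs with $O(nm^2+m^{50})$ operations. Our bound is instance-wise and can be exponential. Initialization and bit complexity for IPMs of this kind are treated in [7].

The classical curvature integral was related to affine scaling methods in [14, 18, 20, 21]. Our treatment of short intervals in Section 6 is in the spirit of [20, 21].

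### 1.4 Discussion and future directions

We have not optimized the logarithmic factors, which are large, and we make no claim about bit complexity. A natural next target is a cost of $n^{\omega-1+o(1)}$ per breakpoint. This would subsume the randomized bound of [8] on every instance.

### 1.5 Roadmap

Section 2 collects preliminaries and Section 3 describes the algorithm. Section 4 bounds the number of anchor moves. Section 5 gives the implementation and proves Theorem 1.2 and Corollary 1.3. Section 6 proves Theorem 1.4, and uses only identity (4) from the earlier sections.

## 2 Preliminaries

### 2.1 Notation

Let $W=\ker(A)$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_j$ for the $j$-th largest singular value. We fix
$$L=\lceil\log_2n\rceil,\qquad \varepsilon=L^{-6},\qquad \xi=n^{-3},\qquad \tau=n^{-12}.$$
In Sections 2–5 we assume that $n$ exceeds a large absolute constant. Smaller programs are solved by enumerating bases.

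### 2.2 The max central path

Each $f_i$ is finite, concave and nondecreasing on $[0,\infty)$, and positive for $\mu>0$. Hence $\mu/f_i(\mu)$ is nondecreasing as well.

**Lemma 2.1** (cf. [2, Lemma 1.2]). *Let $(x,s)\in\mathcal P\times\mathcal D$ satisfy $\langle x,s\rangle\le n\mu$ and $xs\ge\gamma\mu\mathbf 1$ with $\gamma>0$. Then $\frac\gamma{2n}f_i(\mu)\le x_i\le f_i(\mu)$ for all $i$.*

*Proof.* The upper bound holds because $\langle c,x\rangle-v^\star\le n\mu$. If $x'$ attains $f_i(\mu)$, then $x_i's_i\le\langle x',s\rangle\le n\mu+\langle x,s\rangle\le2n\mu$. Now use $s_i\ge\gamma\mu/x_i$. ∎

### 2.3 Anchors and Newton points

Fix a translate of $W\times W^\perp$. Unless stated otherwise, it is the one given by the equations of (LP). For an *anchor* $a\in\mathbb R^n_{>0}$ and $\mu>0$, the *Newton point* is the pair in this translate of the form
$$x=a(\mathbf 1+d),\qquad s=\frac\mu a(\mathbf 1-d).$$
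It exists and is unique because $W/a$ and $aW^\perp$ are orthogonal complements. We call $d$ the *deviation*, and write $w=xs/\mu=\mathbf 1-d^2$.

A *state* consists of $a$, $\mu$ and the translate. It is *tame* if $\|d\|_\infty\le2\varepsilon$. The Newton point of a tame state is positive.

### 2.4 The scaled tableau

Let $\mathcal B$ be a basis of $A$, and let $\Delta=\mathrm{diag}(\mathbf 1_{\mathcal B})$ be its $n\times n$ indicator matrix. Put
$$Z=\Delta A^\top(A\Delta A^\top)^{-1},\qquad T=ZA(\mathbf I-\Delta),\qquad q=Zb+(\mathbf I-\Delta-T^\top)c.\tag{1}$$
Thus $T$ is the simplex tableau, padded with zeros to order $n$. The equations of (LP) read $x_i=(q-Tx)_i$ for $i\in\mathcal B$, and $s_j=(q+T^\top s)_j$ for $j\notin\mathcal B$. Passing to another translate changes only $q$, which depends affinely on the translation.

Given $a$ and $\mu$, define
$$\hat T_{ij}=T_{ij}\,a_j/a_i,\qquad \hat M=\hat T^\top-\hat T,\qquad \hat q_i=\begin{cases}q_i/a_i&i\in\mathcal B,\\ q_ia_i/\mu&i\notin\mathcal B.\end{cases}$$
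Let $\hat z_i=1-d_i$ for $i\in\mathcal B$, and $\hat z_i=1+d_i$ otherwise. Substitution shows that the Newton point is determined by
$$(\mathbf I+\hat M)\,\hat z=2\cdot\mathbf 1-\hat q.\tag{2}$$
We will repeatedly use that $\|(\mathbf I+M)^{-1}\|\le1$ for every skew-symmetric matrix $M$.

Now fix a partition $(B,N)$ of $[n]$, unrelated to the basis. The operation $\mathrm{Scale}(\rho)$ multiplies $\mu$ and $a_N$ by $\rho$. The *held variable* of $i$ is $x_i$ if $i\in B$, and $s_i$ if $i\in N$. Its *held anchor* $h_i$ is $a_i$ or $\mu/a_i$, respectively. Scaling does not change any held anchor.

Write $\hat T=\hat T_0+\hat T_++\hat T_-$, where $\hat T_+$ keeps the entries in $N\times B$ and $\hat T_-$ keeps those in $B\times N$. Let $\hat q_+$ keep the entries of $\hat q$ in $(N\cap\mathcal B)\cup(B\setminus\mathcal B)$. The *growing* and *shrinking blocks* are
$$G_+=[\,\hat T_+\mid\hat q_+\,],\qquad G_-=\hat T_-.$$
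The operation $\mathrm{Scale}(\rho)$ multiplies $G_+$ by $1/\rho$ and $G_-$ by $\rho$. It fixes all other entries of $\hat T$ and $\hat q$.

### 2.5 Dynamic matrix formulas

A *formula* is an expression of constant size, built by sums, products, transposes and inverses from $A,b,c,\mathbf 1$ and diagonal $n\times n$ *inputs*. Every inverted matrix must be an input, or have order $m$, or have the form $\mathbf I+X$. In the last case $X$ must be a sum of products, each having $A$ or $A^\top$ as a factor.

**Lemma 2.2.** *For any fixed collection of formulas, there is a deterministic data structure with preprocessing time $O(nU)$ that supports each of the following in amortized time $O(U)$:*

- *change $O(1)$ entries of the inputs, provided that all inverses exist afterwards;*
- *return a row, a column or the diagonal of a formula.*

*Proof.* We first obtain the bound $n^{1.529}$. By [4, Theorem 3.1], a formula is a submatrix of $\mathbf N^{-1}$, where $\mathbf N$ has order $O(n)$ and contains the leaves of the formula as blocks. The matrix $\mathbf N$ is invertible whenever the inverses in the formula exist.

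Let $k=\lceil n^{0.529}\rceil$. Store $\mathbf N^{-1}=Y+PQ$, where $P$ has $O(k)$ columns. An entry can then be read in time $O(k)$. By the Woodbury identity, an update reads $O(1)$ rows and columns of $\mathbf N^{-1}$, and appends $O(1)$ columns to $P$ and rows to $Q$. After every $k$ updates we add $PQ$ to $Y$, which takes $O(nk^2)$ operations [12].

For the other bound, write each $X$ as $PQ$ with inner dimension $O(m)$, and substitute
$$(\mathbf I+PQ)^{-1}=\mathbf I-P(\mathbf I+QP)^{-1}Q.$$
Every non-diagonal inverse now has order $O(m)$, and we store it explicitly. Any subexpression can then be applied to a vector in time $O(n+\mathrm{nnz}(A)+m^2)$.

An update changes each subexpression by a matrix of rank $O(1)$. Its factors are found bottom-up from $O(1)$ such products, using the Woodbury identity at the inverses. This lets us update the stored inverses and the required diagonals. Preprocessing takes $O(n)$ products and $O(1)$ inversions. ∎

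## 3 The Lazy Tableau Interior Point Method

### 3.1 Description of the algorithm

**Algorithm LT-IPM.**

*Initialization.* Apply corrector steps to $z^0$ until $\|xs/\mu_0-\mathbf 1\|\le\varepsilon$. Set $a=x$, $\mu=\mu_0$ and $B=[n]$. Compute a square-root-free Cholesky factorization of $\mathrm{diag}(a)A^\top A\,\mathrm{diag}(a)$, always pivoting on the largest diagonal entry. Let $\mathcal B$ consist of the $m$ pivots.

*While $\mu>\mu_1$, perform the following round.*

1. **Flip.** Move $i$ to the other side of $(B,N)$ if $h_i$ has fallen by a factor of at least $n^3$ since its last flip, or since the start if it has not been flipped.

2. **Pivot.** While $\hat T$ has a row of squared norm greater than $4n$, pivot on an entry of largest absolute value in that row.

3. **Jump.** Let $g_\pm$ be the largest absolute entry in a row of largest norm of $G_\pm$. Skip this step unless $g_+,g_-<\tau$. If $g_+>0$, apply $\mathrm{Scale}(g_+/\tau)$. If $g_+=0$, return the limit of the Newton point under $\mathrm{Scale}(\rho)$ as $\rho\to0$.

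4. **Halve.** Let $(x^\circ,s^\circ)$ be the Newton point, and define the *prediction*
$$x^p=(x^\circ_B,\ x^\circ_N/2),\qquad s^p=(s^\circ_B/2,\ s^\circ_N).$$
Apply $\mathrm{Scale}(1/2)$, and let $a^p$ be the resulting anchor. For $\theta=2^{-5L},\,2\cdot2^{-5L},\dots,1$, pass to the translate
$$(1-\theta)(x^p,s^p)+\theta(x^\circ,s^\circ)+W\times W^\perp\tag{3}$$
and run the following *cascade*. While $\|\tilde d\|_\infty\ge\varepsilon$, choose $i$ maximizing $|\tilde d_i|$ and *re-anchor* it by setting $a_i\leftarrow a_i(1+\tilde d_i)$.

*Return the Newton point.*

In Step 4, $\tilde d$ is an estimate of the current deviation. For every halving that starts from a tame state, Lemma 5.3 provides estimates with the following property.

> **(E)** For a fixed anchor, $\tilde d$ is affine in $\theta$. If $n^{-2}\le a_i/a^p_i\le n^2$ for all $i$, then $\|\tilde d-d\|\le\xi$.

The implementation skips the values of $\theta$ at which nothing is re-anchored, and it never computes $(x^\circ,s^\circ)$ exactly.

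At $\theta=0$, the Newton point of $a^p$ is the prediction, and the deviation is the same as before $\mathrm{Scale}(1/2)$. At $\theta=1$, the translate (3) is that of (LP).

The states at which rounds begin and end are *checkpoints*. The state at $\theta=0$ and the last state of each cascade are *grid states*. At the first checkpoint, $d$ is an orthogonal projection of $\mathbf 1-xs/\mu_0$, so $\|d\|\le\varepsilon$.

### 3.2 The effect of a single step

**Lemma 3.1.** *Suppose that a round starts with $\|d\|_\infty\le\varepsilon+\xi$.*

*(i) A jump changes $d$ by at most $\xi$ in norm.*

*(ii) If Step 3 returns, then the limit exists and is optimal.*

*(iii) From the end of Step 2 until just after $\mathrm{Scale}(1/2)$, we have $\|\hat T\|_F=O(n)$ and $\|\hat q\|=O(n^{1.5})$.*

*Proof.* After Step 2 we have $\|\hat T\|_F\le2n$, and (2) gives $\|\hat q\|=O(n^{1.5})$. Also,
$$g_\pm\le\|G_\pm\|\le\|G_\pm\|_F\le(n+1)g_\pm.$$
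A jump therefore changes $\hat T$ and $\hat q$ by $O(n\tau)$. By (2), it changes $\hat z$ by $O(n^{1.5}\tau)\le\xi$. This proves (i) and (iii).

If $g_+=0$, the same estimate holds for every $\rho\in(0,1]$. All these Newton points are therefore feasible. By (2) they converge as $\rho\to0$, and their gaps tend to $0$. The limit is found by solving (2) with $\hat T_-$ replaced by zero. ∎

**Lemma 3.2.** *Suppose that a halving starts from a tame state. Then the following hold at every tame state of the halving.*

*(i) $1/(4n)\le a_i/a_i^p\le4n$ for all $i$.*

*(ii) Advancing $\theta$ to its next value changes $d$ by at most $\xi$ in norm.*

*(iii) Re-anchoring $i$ changes each $d_j$ with $j\ne i$ by at most $5\varepsilon^2$, and leaves $|d_i|\le5\varepsilon^2$.*

*Proof.* Here $\mu$ denotes the value after $\mathrm{Scale}(1/2)$.

(i) The point $(\bar x,\bar s)=(1-\theta)(x^p,s^p)+\theta(x^\circ,s^\circ)$ lies in (3). It is coordinatewise between $(x^p,s^p)$ and $(x^\circ,s^\circ)$. Since $x-\bar x\perp s-\bar s$,
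$$\langle x,s^p\rangle+\langle x^p,s\rangle\le\langle x,\bar s\rangle+\langle\bar x,s\rangle=\langle x,s\rangle+\langle\bar x,\bar s\rangle\le3n\mu.$$
Now use $x_is^p_i\ge(1-2\varepsilon)^2\mu\,a_i/a_i^p$ and $x_i^ps_i\ge(1-2\varepsilon)^2\mu\,a^p_i/a_i$.

(ii) For a fixed anchor, $d$ is affine in $\theta$. Its slope lies both in $(x^\circ-x^p)/a+W/a$ and in $-a(s^\circ-s^p)/\mu+aW^\perp$. Its norm is thus at most
$$\|(x^\circ-x^p)/a\|+\|a(s^\circ-s^p)/\mu\|=O(n^{1.5}),$$
by (i). The step in $\theta$ is at most $n^{-5}$.

(iii) Let $a'$ be the new anchor and $(x,s)$ the old Newton point. By (E), the vector $x/a'+a's/\mu-2\cdot\mathbf 1$ vanishes outside coordinate $i$, where it equals $-d_i^2+O(\xi)$. The new Newton point $(x',s')$ cancels this vector by the sum of the orthogonal vectors $(x'-x)/a'$ and $a'(s'-s)/\mu$. Hence $\|(x'-x)/a'\|\le4\varepsilon^2+O(\xi)$. Finally, $x_i/a_i'=1+O(\xi)$. ∎

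## 4 The Number of Re-anchorings

### 4.1 A two-point inequality

Put $\bar d_i=d_i$ for $i\in B$ and $\bar d_i=-d_i$ for $i\in N$. The held variable of $i$ is then $h_i(1+\bar d_i)$. Define the potential
$$\psi_i=\log h_i+\bar d_i-\tfrac12\bar d_i^{\,2}.$$
At a tame state, it differs from the logarithm of the held variable by $O(\varepsilon^3)$.

Let $I$ be an interval of consecutive tame states. Unprimed quantities refer to its first state, and primed quantities to its last. Call $i$ *steady* on $I$ if it is on the same side of the partition during all steps of $I$. For steady $i$, let $\delta_i$ be the change in the logarithm of its held variable, and let $r_i$ be the number of its re-anchorings. Define
$$\chi(I)=\sum_{i\text{ steady}}\min\{\delta_i^2,1\},\qquad \Psi(I)=\sum_{i\text{ steady}}(\psi_i-\psi_i'),$$
and let $r(I)$ be the total number of re-anchorings in $I$.

Passing from $(x^\circ,s^\circ)$ to the prediction changes no held variable and no $\psi_i$. We therefore ignore this step when concatenating intervals.

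With $\varphi(t)=e^t-1-t$, set
$$Q_i(\rho):=w_i(e^{\delta_i}-1)+\rho w_i'(e^{-\delta_i}-1)=w_i\varphi(\delta_i)+\rho w_i'\varphi(-\delta_i)+(w_i-\rho w'_i)\delta_i.$$
For any two positive pairs with $xs=\mu w$ and $x's'=\mu'w'$, expanding the product gives
$$-(x_i'-x_i)(s_i'-s_i)/\mu=Q_i(\mu'/\mu).\tag{4}$$

**Lemma 4.1.** *For every steady $i$ and every $\rho\in[0,1]$,*
$$\tfrac14\min\{\delta_i^2,1\}\le Q_i(\rho)+(1-\rho)(\psi_i-\psi_i')+O(\varepsilon^3r_i).$$

*Proof.* We omit the index $i$. We have $\varphi\ge0$, $\varphi(\delta)\ge\frac13\min\{\delta^2,1\}$ and $w\ge1-4\varepsilon^2$. Moreover,
$$(w-\rho w')\delta=(1-\rho)w\delta+\rho(w-w')\delta.$$
It therefore suffices to show that
$$|w\delta-(\psi'-\psi)|+|(w-w')\delta|\le10\varepsilon\min\{\delta^2,1\}+O(\varepsilon^3r).$$

If $r=0$, the held anchor is unchanged. Then $|\delta|\le1$, and
$$\delta=\int_{\bar d}^{\bar d'}\frac{dt}{1+t},\qquad \psi'-\psi=\int_{\bar d}^{\bar d'}(1-t^2)\frac{dt}{1+t}.$$
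On the range of integration, $|1-t^2-w|\le5\varepsilon|\delta|$. Each of the two terms is thus at most $5\varepsilon\delta^2$.

If $r\ge1$, then $|\delta|=O(\varepsilon r)$, because a re-anchoring changes $\log h$ by $O(\varepsilon)$. We also have $w,w'=1-O(\varepsilon^2)$ and $\psi'-\psi=\delta+O(\varepsilon^3)$. Both terms are therefore $O(\varepsilon^3r)$. ∎

A *$\gamma$-move* is a pair $(i,I)$ such that $i$ is steady on $I$ and $|\delta_i|\ge\gamma$. Moves are *disjoint* if the intervals belonging to the same coordinate share no step.

**Lemma 4.2.** *Let $0<\gamma\le1$. Suppose that every interval of a tame sequence is a concatenation of at most $D$ members of a family $\mathcal I$. Then the sequence contains at most $(D/\gamma)^2\sum_{I\in\mathcal I}\chi(I)$ disjoint $\gamma$-moves.*

*Proof.* A move of $i$ contains a member $I\in\mathcal I$ on which $|\delta_i|\ge\gamma/D$. Disjoint moves give distinct pairs $(i,I)$. ∎

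For a sequence indexed from $0$, the *dyadic intervals of level $j$* are the intervals $[k2^j,(k+1)2^j]$ that it contains. If its length is $n^{O(1)}$, there are $O(L)$ levels, and every interval is a concatenation of $O(L)$ dyadic ones.

### 4.2 Cascades

**Lemma 4.3.** *Suppose that a halving starts from a tame state, and that one of its cascades starts with $\|d\|_\infty\le\varepsilon+3\xi$. Then the cascade has fewer than $2n$ steps, and all its states are tame.*

*Proof.* Number the states of the cascade from $0$. Suppose that the states $0,\dots,K$ exist and are tame, where $K\le2n$.

All these states have the same $\mu$ and the same translate. By (4), $\sum_iQ_i(1)=0$ on every interval $I$, and Lemma 4.1 gives $\chi(I)=O(\varepsilon^3r(I))$. Put $\gamma=\varepsilon/(4L)$. Applying Lemma 4.2 to dyadic intervals shows that a stretch of $k$ steps contains at most
$$O(L/\gamma)^2\cdot O(L\varepsilon^3k)=O(L^5\varepsilon)\,k\le k/4\tag{5}$$
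disjoint $\gamma$-moves.

By Lemma 3.2(iii), every re-anchoring of a coordinate after its first ends a $\gamma$-move, and these moves are disjoint. Hence $K-n\le K/4$, so $K<2n$.

Now take $K$ maximal, and suppose that the cascade continues. State $K+1$ is then not tame. Write $M_k$ for $\|d\|_\infty$ at state $k$. Lemma 3.2(iii) gives $M_K>2\varepsilon-5\varepsilon^2$. For $0\le j\le L$, let
$$\lambda_j=\varepsilon\Big(\frac54+\frac j{2L}\Big),$$
and let $k_j$ be the last index $k\le K$ with $M_k\le\lambda_j$. Then $0\le k_0\le\dots\le k_L<K$.

Let $k_{j+1}<k\le K$. The coordinate $i$ re-anchored at state $k$ has $|d_i|\ge\lambda_{j+1}-2\xi$ there. Go back to state $k_j$, or to the state just after the previous re-anchoring of $i$ if that is later. At that state $|d_i|\le\lambda_j$, and $a_i$ has not changed since. This gives a $\gamma$-move within $[k_j,K]$.

These moves are disjoint, so (5) yields $K-k_{j+1}\le(K-k_j)/4$. Therefore $1\le K-k_L\le2n\cdot4^{-L}<1$, a contradiction. ∎

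A cascade ends with $\|d\|_\infty\le\varepsilon+\xi$. At most one jump and one advance of $\theta$ precede the next cascade. By induction, using Lemmas 3.1, 3.2 and 4.3, *all states of the algorithm are tame, and every checkpoint has $\|d\|_\infty\le\varepsilon+\xi$.*

### 4.3 Flips

The flips of $i$ divide the rounds into the *epochs* of $i$.

**Lemma 4.4.**

*(i) For every $\eta\in(0,1]$, there are $O(S_\eta(\mu_1,\mu_0)\log(n/\eta))$ flips in total.*

*(ii) Between two checkpoints of one epoch of $i$, including its ends, $\psi_i$ decreases by at most $O(L)$.*

*Proof.* By Lemma 2.1, $f_i(\mu)/(8n)\le a_i\le2f_i(\mu)$ at every checkpoint. Consider two checkpoints of one epoch. Up to a factor $16n$, the held anchor changes between them as $f_i(\mu)$ does if $i\in B$, and as $\mu/f_i(\mu)$ does if $i\in N$. Neither of these quantities increases during the run.

(ii) At the checkpoints of an epoch, $h_i$ is therefore at most $16n$ times its initial value. By the flip rule and Lemma 3.2(i), it is at least $n^{-3}/(4n)$ times that value.

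(i) In an epoch that ends with a flip, $f_i$ or $\mu/f_i$ falls by a factor of at least $n$, according to the side of $i$.

Consider one piece of an approximation of $f_i$ as in Definition 1.1. Let $\alpha+\alpha'\mu$ be the chord of $f_i$ over this piece. The chord lies between $\eta f_i$ and $f_i$, and $\alpha,\alpha'\ge0$. Where $\alpha'\mu\le\alpha$, the function $f_i$ varies by a factor of at most $2/\eta$. On the rest of the piece, the same is true of $\mu/f_i$.

The sides of $i$ alternate between epochs. Each of these two ranges thus contains at most $2\log_n(2/\eta)+2$ flips of $i$. All flips occur at values $\mu\in(\mu_1,\mu_0]$, which proves the bound. ∎

### 4.4 The amortized bound

**Lemma 4.5.** *A block of at most $n^2$ consecutive rounds with $F$ flips contains $O(L^{16}(n+F))$ re-anchorings.*

*Proof.* Let $r$ be the number of re-anchorings in the block. Let $\mathcal I$ consist of:

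- (a) the dyadic intervals of the sequence of checkpoints;
- (b) for each halving, the dyadic intervals of its sequence of grid states;
- (c) for each cascade, the dyadic intervals of its sequence of states;
- (d) the jumps, and those advances of $\theta$ that are followed by a nonempty cascade.

Every interval of the block is a concatenation of $O(L)$ members of $\mathcal I$. We show that $\chi$ sums to $O(L(n+F)+\varepsilon^3r)$ over each level of each type.

At most $n+F$ epochs meet the block. Suppose that consecutive intervals between checkpoints tile a part of it. The terms of $\sum_I\Psi(I)$ telescope within each epoch, so Lemma 4.4(ii) gives
$$\sum_I\Psi(I)\le O(L(n+F)).\tag{6}$$

*Type (a).* Both ends of $I$ are feasible for (LP), so the left sides of (4) sum to zero over $i$. Each of them is at least $-2$. Let $F(I)$ be the number of coordinates that are not steady on $I$, and let $\rho=\mu'/\mu\le1/2$. Lemma 4.1 gives
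$$\chi(I)/4\le2F(I)+(1-\rho)\Psi(I)+O(\varepsilon^3r(I)).$$
Dividing by $1-\rho\in[1/2,1]$, we get
$$\chi(I)/4\le4F(I)+\Psi(I)+O(\varepsilon^3r(I)).$$
Now sum over one level and apply (6).

*Type (b).* Within a halving, define
$$Y=\big(\langle s^\circ-s^p,x\rangle+\langle x^\circ-x^p,s\rangle\big)/\mu.$$
For two states whose values of $\theta$ differ by $t$, we have
$$x'-x-t(x^\circ-x^p)\in W,\qquad s'-s-t(s^\circ-s^p)\in W^\perp.$$
The vectors $x^\circ-x^p$ and $s^\circ-s^p$ have disjoint supports. Taking the inner product and using (4) gives
$$\sum_iQ_i(1)=t\,(Y-Y').$$

The intervals of one level have the same $t\le1$, and they tile the whole halving $H$. The right sides therefore telescope.

We have $s^\circ-s^p=s^p$ on $B$ and $x^\circ-x^p=x^p$ on $N$. Hence, on $H$,
$$Y-Y'=-\sum_iw_i(e^{\delta_i}-1)=-\sum_iQ_i(0)\le\Psi(H)+O(\varepsilon^3r(H)),$$
by Lemma 4.1 with $\rho=0$. Applying Lemma 4.1 with $\rho=1$ to the intervals of the level, we obtain
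$$\sum_I\chi(I)/4\le t\,\Psi(H)+O(\varepsilon^3r(H)).$$

Sum this over the halvings of the block, for a fixed $t$. A round consists of a halving and at most one jump. By Lemma 3.1(i), the values $|\Psi|$ of all jumps add up to $O(n^2\sqrt n\,\xi)=O(1)$. So (6), applied to single rounds, gives $\sum_H\Psi(H)\le O(L(n+F))$.

*Type (c).* Here $\chi(I)=O(\varepsilon^3r(I))$, as in the proof of Lemma 4.3.

*Type (d).* There are at most $n^2+r$ such steps, each with $\chi=O(\xi^2)$.

Altogether, $\sum_{I\in\mathcal I}\chi(I)=O(L^2(n+F)+L\varepsilon^3r)$.

Within the block, every re-anchoring of $i$ except the first in each epoch ends an $(\varepsilon/2)$-move. These moves are disjoint. Lemma 4.2 now gives
$$r\le n+F+O\big(L^4\varepsilon^{-2}(n+F)\big)+O(L^3\varepsilon)\,r.$$
The last term is at most $r/2$, and $\varepsilon^{-2}=L^{12}$. ∎

## 5 Implementation and Running Time

### 5.1 Pivots

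**Lemma 5.1.** *An initial part of the run with $P$ rounds, $F$ flips and $r$ re-anchorings contains $O(L(n+F)+r+P/n^2)$ pivots.*

*Proof.* Let $E$ be the diagonal matrix with entries $1$ on $B$ and $n^4$ on $N$. Let
$$\hat A=(A_{\mathcal B}\,\mathrm{diag}(a_{\mathcal B}))^{-1}A\,\mathrm{diag}(a),\qquad H=\hat AE\hat A^\top.$$
The basic columns of $\hat A$ are unit vectors, and its other columns come from $\hat T$. Hence $H\succeq\mathbf I$. We use the nonnegative potential
$$\Phi=\log\det H=\log\det\big(AE\,\mathrm{diag}(a)^2A^\top\big)-2\log\big|\det\big(A_{\mathcal B}\,\mathrm{diag}(a_{\mathcal B})\big)\big|.$$

Initially $E=\mathbf I$. The initial factorization has the form $CD_0C^\top$, with $C\in[-1,1]^{n\times m}$ and $\det D_0=\det(A_{\mathcal B}\,\mathrm{diag}(a_{\mathcal B}))^2$. Thus initially $\Phi=\log\det(C^\top C)\le m\log n$.

A pivot entry exceeds $2$ in absolute value, so a pivot decreases $\Phi$ by at least $\log4$. A flip changes $\Phi$ by $O(L)$, and a re-anchoring changes it by $O(1)$.

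It remains to treat scaling. Let $k=|\mathcal B\cap N|$. Under $\mathrm{Scale}(e^{-t})$,
$$\frac{d\Phi}{dt}=2\Big(\|H^{-1/2}\hat A_B\|_F^2-(m-k)\Big).$$
Write $\hat A_B=X+X_+$. Here $X$ keeps the $m-k$ rows indexed by $\mathcal B\cap B$, and $X_+$ keeps the other rows, which form $\hat T_+$. Let $\Pi$ be the orthogonal projection onto the row space of $X$.

Since $H\succeq\hat A_B\hat A_B^\top$, we have $\|H^{-1/2}\hat A_B\Pi\|_F^2\le m-k$. The matrix $H$ also dominates $n^4$ times the coordinate projection onto $\mathcal B\cap N$, so
$$\|H^{-1/2}\hat A_B(\mathbf I-\Pi)\|_F^2=\|H^{-1/2}X_+(\mathbf I-\Pi)\|_F^2\le n^{-4}\|\hat T_+\|_F^2.$$
Hence $d\Phi/dt\le2n^{-4}\|\hat T_+\|_F^2$, and the right side is proportional to $e^{2t}$.

The scalings of one round are consecutive. Together they increase $\Phi$ by at most $n^{-4}$ times the final value of $\|\hat T_+\|_F^2$. This is $O(n^{-2})$ by Lemma 3.1(iii). ∎

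### 5.2 Numerical ranks

Consider a round $k$ that reaches Step 4. Let $G^k_\pm$ be the blocks after Step 2, and let $\rho_k\le1/2$ be the product of the scaling factors of the round. Its *numerical rank* $K_k$ is the total number of singular values of $G_+^k/\rho_k$ and $G_-^k$ that are at least $\tau$.

**Lemma 5.2.** *We have $K_k\ge1$. If the first $P$ rounds contain $F$ flips, $\pi$ pivots and $r$ re-anchorings, then*
$$\sum_{k\le P}K_k=O\big(L(n+F+\pi+r)\big).$$

*Proof.* After a jump, the growing block has an entry of absolute value $\tau$. If there is no jump, then $\max\{g_+,g_-\}\ge\tau$. In both cases $K_k\ge1$.

Define
$$\phi(G)=\sum_j\max\{0,\ \log_2(2\sigma_j(G)/\tau)\}.$$
Since $\rho_k\le1/2$,
$$K_k\le\big[\phi(G^k_+/\rho_k)-\phi(G^k_+)\big]+\big[\phi(G^k_-)-\phi(\rho_kG_-^k)\big].\tag{7}$$

By Lemma 3.1(iii), all these matrices have norm $n^{O(1)}$. So $\phi=O(nL)$ on each of them. If two of them differ by a matrix of rank $l$, their values of $\phi$ differ by $O(lL)$, by interlacing of singular values.

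The blocks $G_+^{k+1}$ and $G_-^{k+1}$ arise from $G^k_+/\rho_k$ and $\rho_kG^k_-$ through the re-anchorings of round $k$, and the flips and pivots of round $k+1$. Each such event changes the blocks by a matrix of rank $O(1)$. Indeed, a re-anchoring or a flip affects one row and one column of $\hat T_\pm$. A pivot changes $T$ by a matrix of rank $O(1)$, by (1). Finally, $\hat q_+$ is a single column.

Summing (7) over $k$ and telescoping proves the lemma. ∎

### 5.3 Maintaining the deviation

We use Lemma 2.2. The inputs include the indicators of $\mathcal B$ and $N$, and the vector
$$\bar a=(a_B,\ a_N/\mu),$$
which scaling does not change. The scalar $\mu$ is kept outside the data structure.

By (1), each of
$$\hat T_0,\qquad \mu\hat T_+,\qquad \hat T_-/\mu,\qquad \mu\hat q_+,\qquad \hat q-\hat q_+$$
is a formula in these inputs. The three parts of $\hat T$ have disjoint supports, so the squared row norms of $\hat T$ and $G_\pm$ are obtained from $O(1)$ queries. A flip, a pivot or a jump thus costs $O(1)$ data structure operations.

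**Lemma 5.3.** *Suppose that the halving of round $k$ starts from a tame state. Then estimates $\tilde d$ with property (E) can be provided. If the halving has $r$ re-anchorings, it takes amortized time $O(LU(K_k+r))$.*

*Proof.* Write $\hat M,\hat q$ for the data of (LP) just before $\mathrm{Scale}(1/2)$, and $\hat M',\hat q'$ for the data just after it. During the halving we freeze $\bar a$. Re-anchorings are recorded in a further diagonal input $D$, where $D_{ii}=a_i^p/a_i$ for $i\in\mathcal B$ and $D_{ii}=a_i/a_i^p$ otherwise.

By (2), the current deviation is given by
$$\begin{aligned}\hat z^\circ&=(\mathbf I+\hat M)^{-1}(2\cdot\mathbf 1-\hat q),\qquad \hat q^{\,p}=2\cdot\mathbf 1-(\mathbf I+\hat M')\hat z^\circ,\\ \hat z&=(\mathbf I+D\hat M'D)^{-1}\Big(2\cdot\mathbf 1-D\big((1-\theta)\hat q^{\,p}+\theta\hat q'\big)\Big).\end{aligned}\tag{8}$$
The vector $\hat q^{\,p}$ describes the translate at $\theta=0$. Expression (8) is not yet a formula, because $\hat M$ and $\hat M'$ depend on $\mu$.

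*Low-rank approximation.* Let $X$ be either $\hat T_+$ just after $\mathrm{Scale}(1/2)$, or $\hat T_-$ just before it. At the other of these two times, the same block equals $X/2$. The matrix $X$ has norm $O(n)$, and at most $K_k$ of its singular values are at least $\tau$.

Put $\lambda=1/(3\tau^2)$. For a set $J$ of columns, let
$$R=(\mathbf I+\lambda X_JX_J^\top)^{-1}.$$
Start with $J=\emptyset$. While some column has $\lambda X_j^\top RX_j>1$, add $j$ to $J$; such a column is never already in $J$. Each addition at least doubles $\det R^{-1}$. Therefore
$$2^{|J|}\le\prod_{l\le|J|}\big(1+\lambda\sigma_l(X)^2\big)\le n^{O(K_k)}(4/3)^{|J|},$$
and $|J|=O(LK_k)$. At termination,
$$\|RX\|_F^2\le\sum_jX_j^\top RX_j\le3n\tau^2.$$

Define $\tilde d$ by (8), after replacing $X$ by $(\mathbf I-R)X$ in $\hat M$ and $\hat M'$, for both choices of $X$.

*Accuracy.* The modified matrices are still skew-symmetric, so all inverses in (8) exist and have norm at most $1$. They differ from $\hat M$ and $\hat M'$ by $\zeta=O(\sqrt n\,\tau)$ in norm.

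The error in $\hat z^\circ$ is $O(\sqrt n\,\zeta)$, and the error in $\hat q^{\,p}$ is $O(n^{1.5}\zeta)$. Suppose that $\|D\|\le n^2$. Then $\|\hat z\|=O(n^{3.5})$, and the error in $D\hat M'D$ is at most $n^4\zeta$. The error in $\hat z$ is thus $O(n^{7.5}\zeta)=O(n^{-4})\le\xi$. The estimate is affine in $\theta$, so (E) holds.

*Cost.* Write $X=\gamma\bar X$, where $\bar X$ is one of the formulas $\mu\hat T_+$ and $\hat T_-/\mu$, and $\gamma$ is a known scalar. Introduce the inputs $\Delta_1=\lambda\gamma^2\,\mathrm{diag}(\mathbf 1_J)$ and $\Delta_2=\gamma\Delta_1$. Then
$$R=(\mathbf I+\bar X\Delta_1\bar X^\top)^{-1},\qquad (\mathbf I-R)X=\bar X\Delta_2\bar X^\top R\bar X$$
are formulas. The value of $\mu$ enters them through only $O(|J|)$ entries. Adding a column to $J$ takes one query for the diagonal of $\bar X^\top R\bar X$, and one update.

The estimate of $\hat z$ is now a linear combination of $O(1)$ vector-valued formulas, with coefficients depending on $\theta$ and $\mu$. Hence $O(1)$ queries give $\tilde d$ as an affine function of $\theta$. A re-anchoring changes one entry of $D$.

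The function $\|\tilde d\|_\infty$ is convex in $\theta$. To find the next nonempty cascade, we test the next grid value and then use binary search, in time $O(nL)$. At the end of the halving we transfer the re-anchorings to $\bar a$, and reset $D$, $\Delta_1$ and $\Delta_2$. All inverses exist throughout. ∎

### 5.4 Proof of the main theorem

*Proof of Theorem 1.2.* Suppose that the algorithm completes $P$ rounds, with $F$ flips, $\pi$ pivots and $r$ re-anchorings. Split the rounds into $\lceil P/n^2\rceil$ blocks. Lemmas 4.5, 5.1 and 5.2 give
$$r=O\big(L^{16}(n+F+P/n)\big),\qquad \pi=O\big(L(n+F)+r+P/n^2\big),$$
$$P\le\sum_{k\le P}K_k=O\big(L(n+F+\pi+r)\big).$$
Thus $P=O(L^{17}(n+F+P/n))$, and the last term is absorbed for large $n$. It follows that $P$, $r$, $\pi$ and $\sum_kK_k$ are all $\tilde O(n+F)$. By Lemma 4.4(i), they are $\tilde O(S_\eta\log(n/\eta))$ for every $\eta$.

Each round is finite, so the algorithm terminates. Lemmas 4.4 and 5.1 also cover a last round that returns in Step 3. In that case the output is optimal by Lemma 3.1(ii). Otherwise it is the Newton point of a tame checkpoint with $\mu\le\mu_1$. This point is feasible and has normalized gap at most $\mu$.

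By Section 5.3, the rounds take $\tilde O(US_\eta\log(n/\eta))$ operations. It remains to account for the start and the end.

- Corrector steps preserve the gap and converge quadratically from $\mathcal N^2(1/4)$ [8, Proposition 2.10]. Hence $O(\log L)$ of them suffice.
- Each corrector step, the preprocessing and the final linear solve take $O(nU)$ operations.
- The Cholesky factorization consists of $m$ rank-one updates, each needing one column and the diagonal of the Schur complement. They cost $O(U)$ each. For this we either delay them as in Lemma 2.2, or maintain the $m\times m$ projection onto the orthogonal complement of the chosen columns.

Since $S_\eta\ge n$, these costs are within the bound. ∎

*Proof of Corollary 1.3.* For (i), take $\eta=1$. By [2, Lemma 1.5], the number of pieces of $f_i$ is the length of its shadow vertex path.

For (ii), take a curve in the closure of $\mathcal N^{-\infty}(\vartheta)$ with the least number of segments. By Lemma 2.1, its $i$-th primal coordinate lies between $\eta f_i$ and $f_i$ for $\eta=(1-\vartheta)/(2n)$. Hence $S_\eta\le n\cdot\mathrm{SLC}(\mathcal N^{-\infty}(\vartheta),\mu_1,\mu_0)$. ∎

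## 6 The Curvature Formula

In this section all points are on the central path. We use the parameter $t=\log\mu$, and dots denote derivatives in $t$. For a bounded interval $I=[\log\mu',\log\mu]$, define the curvature of its chord as in [8]:
$$\kappa(I)=\frac{\|(x(\mu')-x(\mu))(s(\mu')-s(\mu))\|}{(\sqrt\mu+\sqrt{\mu'})^2}.$$

**Lemma 6.1** ([8, Lemmas 2.15 and 6.13]). *The chord of the central path over $I$ lies in $\mathcal N^2(\beta)$ if $\kappa(I)\le\beta$. Conversely, let $\beta\le1/128$. If some segment in $\mathcal N^2(\beta)$ has endpoints with normalized gaps $\mu'$ and $\mu$, then $\kappa(I)\le8\beta$.*

Let $p=\dot x/x$ and $q=\dot s/s=\mathbf 1-p$. Then $\Upsilon=\|pq\|$. The vectors $p$ and $q$ lie in the orthogonal subspaces $W/x$ and $xW^\perp$. So do $\ddot x/x-p=\dot p-pq$ and $\ddot s/s-q=-\dot p-pq$. Together with $(1-2p_i)^2=1-4p_iq_i$, this gives
$$\langle p,q\rangle=0,\qquad \|\dot p\|=\Upsilon,\qquad \|\mathbf 1-2p\|_\infty\le\sqrt{1+4\Upsilon}.\tag{9}$$

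### 6.1 Short intervals

Put $\ell(t)=1/\big(100\sqrt{1+\Upsilon(t)}\big)$.

**Lemma 6.2.** *Let $I$ contain $t$ and have length $h\le\ell(t)$. Then $\Upsilon(t)/2\le\Upsilon\le2\Upsilon(t)$ on $I$, and $\kappa(I)=\Theta(h^2\Upsilon(t))$.*

*Proof.* By (9), the derivative of $pq$ has norm at most $\Upsilon\sqrt{1+4\Upsilon}$. Write $\Upsilon_0=\Upsilon(t)$. If $\Upsilon_0=0$, then $\Upsilon$ vanishes identically by Grönwall's inequality. Otherwise, as long as $\Upsilon\le2\Upsilon_0$, it changes on $I$ by at most $2h\Upsilon_0\sqrt{1+8\Upsilon_0}\le0.06\,\Upsilon_0$. This proves the first claim.

Let $\bar p$ and $\bar q$ be the averages of $p$ and $q$ over $I$. We have
$$\bar p\bar q-p(t)q(t)=(\bar p-p(t))(\mathbf 1-\bar p-p(t)).$$
By (9), this vector has norm at most $2h\Upsilon_0\sqrt{1+8\Upsilon_0}\le0.06\,\Upsilon_0$. Moreover, $\|h\bar p\|_\infty\le1$ and $\|h\bar q\|_\infty\le1$. Therefore
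$$\kappa(I)=\frac{\|(e^{-h\bar p}-\mathbf 1)(e^{-h\bar q}-\mathbf 1)\|}{(1+e^{-h/2})^2}=\Theta(h^2\|\bar p\bar q\|)=\Theta(h^2\Upsilon_0).\qquad∎$$

### 6.2 Long intervals

**Lemma 6.3.** *There is an absolute constant $c_0>0$ with the following property. Let $I$ be a bounded interval of length at least $1/200$, with $\Upsilon\le1/8$ on $I$ and $\int_I\Upsilon^2\,dt\le c_0$. Then $\kappa(I)^2=\Theta\big(\int_I\Upsilon^2\,dt\big)$.*

*Proof.* Since $|p_iq_i|\le1/8$, no $p_i$ takes the value $1/2$ on $I$. The set $B=\{i:p_i<1/2\}$ and its complement $N$ are thus constant on $I$. The entries of $q_B$ and $p_N$ lie in $[1/2,5/4]$, so
$$\|p_B\|^2+\|q_N\|^2=\Theta(\Upsilon^2).$$

Let $\delta_i$ be the change in the logarithm of the held variable of $i$, from the upper end of $I$ to the lower end. Using $\langle p,q\rangle=0$,
$$\mathcal E:=-\sum_i\delta_i=\int_I\Big(\sum_{i\in B}p_i+\sum_{i\in N}q_i\Big)dt=\int_I\big(\|p_B\|^2+\|q_N\|^2\big)\,dt=\Theta\Big(\int_I\Upsilon^2\,dt\Big).$$

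Let $\rho=\mu'/\mu\le e^{-1/200}$. Summing (4) over $i$, with $w=w'=\mathbf 1$, gives the identity
$$\sum_i\big(\varphi(\delta_i)+\rho\,\varphi(-\delta_i)\big)=(1-\rho)\,\mathcal E.$$
For small $c_0$ this forces $\|\delta\|_\infty\le1/400$, and then $\mathcal E=\Theta(\|\delta\|^2)$. It also follows that $1-\rho e^{-\delta_i}=\Theta(1)$ for all $i$. Hence
$$\kappa(I)=\frac{\|(e^{\delta}-\mathbf 1)(\mathbf 1-\rho e^{-\delta})\|}{(1+\sqrt\rho)^2}=\Theta(\|\delta\|).\qquad∎$$

### 6.3 Proof of the formula

*Proof of Theorem 1.4.* Write $\Omega(I)=\int_I\min\{(\Upsilon/\beta)^{1/2},(\Upsilon/\beta)^2\}\,dt$.

*Lower bound.* Suppose that one segment in the closure of $\mathcal N^2(\beta)$ covers the interval $I$. We show that $\Omega(I)=O(1)$. By Lemma 6.1, every bounded subinterval of $I$ has $\kappa\le8\beta$.

For $t\in I$, apply Lemma 6.2 to a subinterval containing $t$ of length $h=\min\{|I|,\ell(t)\}$. This gives $h^2\Upsilon(t)=O(\beta)$. If $h=\ell(t)$, then $\Upsilon(t)/(1+\Upsilon(t))=O(\beta)$, and so $\Upsilon(t)=O(\beta)$ for small $\beta_0$. In either case,
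$$\Upsilon(t)=O\big(\beta\max\{1,|I|^{-2}\}\big).$$

If $|I|\le1$, it follows that $\Omega(I)\le\int_I(\Upsilon/\beta)^{1/2}\,dt=O(1)$.

If $|I|>1$, then $\Upsilon=O(\beta)$ on $I$. On a subinterval of length $1$ we have $\int\Upsilon^2=O(\beta^2)$. Enlarge this subinterval continuously. As long as $\int\Upsilon^2\le c_0$, Lemma 6.3 shows that $\int\Upsilon^2=O(\beta^2)$, which is less than $c_0/2$ for small $\beta_0$. The integral therefore never reaches $c_0$, and $\Omega(I)\le\beta^{-2}\int_I\Upsilon^2\,dt=O(1)$.

*Upper bound.* Let $c_1>0$ be a small absolute constant. We claim that every bounded interval $I$ with $\Omega(I)\le c_1$ has $\kappa(I)\le\beta$.

Let $t$ maximize $\Upsilon$ on $I$. Put $y=\Upsilon(t)/\beta$ and $h=\min\{|I|,\ell(t)\}\le1$. Lemma 6.2 gives $h\min\{y^{1/2},y^2\}\le4c_1$, and hence $h^2y\le2\sqrt{c_1}$.

If $h=|I|$, then Lemma 6.2 gives $\kappa(I)=O(\sqrt{c_1}\,\beta)$.

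Otherwise $h=\ell(t)$, so $\Upsilon(t)/(1+\Upsilon(t))=O(\sqrt{c_1}\,\beta)$. For small $c_1$ this implies $\Upsilon\le\beta$ on $I$, and $|I|\ge1/200$. Consequently $\int_I\Upsilon^2\,dt=\beta^2\,\Omega(I)\le c_1\beta^2$. Lemma 6.3 again gives $\kappa(I)=O(\sqrt{c_1}\,\beta)$. This proves the claim.

Let $\Omega$ be the integral over the whole range. If it is infinite, the lower bound already proves the theorem. Otherwise, cut the range into at most $1+\Omega/c_1$ intervals with $\Omega(I)\le c_1$. By Lemma 6.1, their chords lie in $\mathcal N^2(\beta)$. If $\mu_1=0$, the last chord is a limit of such chords, and so lies in the closure. The gap is affine along each chord, so the chords form a curve as in the definition of SLC. ∎
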